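# NORMAL MODELS IN WHICH EVERY TRIPLET FORMS A STAR

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In a causal tree, any three variables, visible or hidden, become independent once a single variable of the model is known. We ask which normal distributions with nonzero correlations can be extended to a model with this property, when any number of hidden normal variables is allowed and no graph is prescribed. If the pairs with $\rho^2>1/2$ connect the visible variables, an extension exists exactly when the correlation matrix is, up to signs of the variables, an entrywise product of correlation matrices of trees. The constant $1/2$ is sharp. This follows from a factorization valid at all strengths of correlation, which also settles the case of five variables. For weaker correlations the problem contains a classical one: for each integer $q\ge 2$ we give a distribution of $2q+5$ variables that has an extension if and only if there is a projective plane of order $q$.

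## I. INTRODUCTION

The method of auxiliary variables [Pearl, 1986] builds a causal tree out of stars. Each triplet of leaves is explained by a central variable, and the tree is found by noting which triplets share a center. For normal variables, [Xu and Pearl, 1987] showed that three positively correlated variables admit a center exactly when their correlations obey the triangle inequalities $\rho_{jk}\ge\rho_{ji}\rho_{ik}$. The correlation matrices of entire trees were later described in [Shiers et al., 2016].

Suppose that every triplet passes the triangle test, but no tree fits. We can still give each triplet a center. The new variables create new triplets, which require centers of their own, and so on. When can this process be continued indefinitely? A similar closure property has been studied for common causes of pairs of events [Gyenis and Rédei, 2004], but the question for normal triplets does not seem to have been raised.

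We show that the answer depends on the strength of the correlations. If the pairs with $\rho^2>1/2$ connect the visible variables, only products of trees admit such a closure (Theorem 4). In general, whatever remains after the trees are divided out consists of integer powers of correlations with $\rho^2\le 1/2$ (Theorem 3). This gives a complete answer for five variables (Theorem 5). An answer for all numbers of variables would have to determine the orders of the finite projective planes (Theorem 6).

The closest earlier work concerns *modular* metric spaces, those in which every three points have a median [Bandelt et al., 1993; Chalopin et al., 2020]. A modular space containing no scaled copy of the graph $K_{2,3}$ has unique medians and embeds in $L^1$ [Avis, 1981; Verheul, 1993; Chatterji et al., 2010]. Since $e^{-sd}$ fails to be positive semidefinite on $K_{2,3}$ for $s<\log\sqrt2$ [Leinster, 2013], this covers modular spaces on which $e^{-sd}$ is positive semidefinite at *every* scale $s$. A normal model supplies only one scale. Its hidden variables may have multiple medians, and may form an infinite space that is not discrete. Theorem 4 obtains the $L^1$ structure of the visible variables from that one scale, under a sharp hypothesis on just $n-1$ visible pairs.

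## II. THEORETICAL BACKGROUND

### A. Notation and Statement of the Problem

A *system* is a set $S$, possibly infinite, of jointly normal variables with mean 0 and variance 1. Singular covariances are allowed, and variables that are almost surely equal are identified. We call $w$ a *center* of $(u,v,z)$ if these three variables are conditionally independent given $w$, that is, if

$$\rho(u,v)=\rho(u,w)\rho(w,v),\quad \rho(u,z)=\rho(u,w)\rho(w,z),\quad \rho(v,z)=\rho(v,w)\rho(w,z). \tag{1}$$

The center may be a member of the triplet. A system is *closed* if it contains a center for each of its triplets. A matrix $R=(\rho_{ij})$ is *closable* if it is the correlation matrix of members $x_1,\dots,x_n$ of a closed system. We call these members *visible*. The problem is to find the closable matrices.

We assume that $R$ has no zero entries. By (1),

$$\rho(u,z)\rho(z,v)=\rho(u,v)\rho(z,w)^2 .$$

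Hence being correlated is an equivalence relation in a closed system, and the class of $x_1$ is itself closed. If we change signs in this class to make all correlations with $x_1$ positive, the same identity makes all other correlations positive. *From now on, all correlations are taken to be positive.*

It follows that $d=-\log\rho$ is a metric on any closed system. On the visible indices we allow zero distances, and we call $d$ closable when $R$ is.

A sequence $(u_0,\dots,u_k)$ is a *chain* if $d(u_0,u_k)=\sum_i d(u_{i-1},u_i)$. Subsequences of chains are chains, and one step of a chain may be replaced by any chain with the same ends. We say that $w$ is *between* $u$ and $v$ if $(u,w,v)$ is a chain. A set is *convex* if it contains everything between any two of its members. Thus a center $w$ of $(u,v,z)$ is a variable between each two of them. Its distances to them, the *legs*, are given by

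$$d(u,w)=\tfrac12\,[\,d(u,v)+d(u,z)-d(v,z)\,]. \tag{2}$$

Products of matrices will always be entrywise. Two properties of the closable class will be needed.

a. *Products of closable matrices are closable.* The product of two correlation functions is a correlation function on $S\times S'$ by Schur's theorem, and centers can be chosen in each coordinate.

b. *A limit of closable matrices, if it has no zero entries, is closable.* Consider the countable set of formal expressions built from $x_1,\dots,x_n$ with one ternary symbol. Evaluate them in each of the closed systems, reading the symbol as a fixed choice of center. Along a subsequence all the correlations converge. The limit is positive semidefinite and satisfies (1), so it defines a closed system.

### B. A Theorem on Finite Metrics

A *tree matrix* is the correlation matrix of the leaves of a normal causal tree, where links of correlation 1 are permitted. It is closable, because the nodes of the tree form a closed system.

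For a nonempty proper subset $C$ of $\{1,\dots,n\}$, the *cut metric* $\delta_C(i,j)$ is 1 if $C$ contains exactly one of $i,j$, and 0 otherwise. The nonnegative combinations of cut metrics form the *cut cone*. The metric of a tree has one such term for each link, and each $e^{-\lambda\delta_C}$ is a tree matrix. Therefore $R$ is a product of tree matrices if and only if $d$ lies in the cut cone.

For $n=5$, let $\sigma$ range over the ten vectors with three entries $+1$ and two entries $-1$, and put

$$K_\sigma(i,j)=\tfrac12(3+\sigma_i\sigma_j)\quad(i\ne j),\qquad P_\sigma(d)=\sum_{i<j}\sigma_i\sigma_j\,d(i,j).$$

The $K_\sigma$ are the path metrics of the ten labelings of $K_{2,3}$. Direct calculation gives

$$P_\sigma(K_\sigma)=2,\qquad P_\sigma(K_\tau)\in\{-2,-4\}\quad(\tau\neq\sigma). \tag{3}$$

**Theorem 1:**

a. Every metric on at most four points lies in the cut cone.

b. Every metric on five points is a nonnegative combination of cut metrics and the $K_\sigma$. It lies in the cut cone if and only if it satisfies the *pentagonal inequalities* $P_\sigma(d)\le0$.

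c. Deciding whether a rational metric lies in the cut cone is NP-complete.

Parts a and b can be found in [Deza and Laurent, 1997], and part c in [Avis and Deza, 1991].

## III. TRIPLETS WITH TWO CENTERS

Throughout this section $S$ is closed. We put $\gamma=\frac12\log2$, so that $d<\gamma$ means $\rho^2>1/2$.

### A. The Threshold

We start with the standard construction of $K_{2,3}$ from two medians. Let $w\ne w'$ be centers of $(u_1,u_2,u_3)$. By (2) they have the same legs $\ell_1,\ell_2,\ell_3$. Put $d(w,w')=2h$, and let $a_i$ be a center of $(w,w',u_i)$. Then

$$d(a_i,w)=d(a_i,w')=h,\qquad d(a_i,u_i)=\ell_i-h\ge0 .$$

For $i\ne j$ we have $d(a_i,a_j)\le 2h$, and equality holds because $d(u_i,u_j)=\ell_i+\ell_j$. So $a_1,a_2,a_3,w,w'$ have the correlation matrix $r^{K_\sigma}$, where $r=e^{-h}$.

The covariance matrix of $w+w'$ and $a_1+a_2+a_3$ has determinant

$$(2+2r^2)(3+6r^2)-36r^2=6(1-r^2)(1-2r^2). \tag{4}$$

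Hence $r^2\le1/2$, and $\ell_i\ge h\ge\gamma$. In other words, *a triplet with a leg shorter than $\gamma$ has only one center.*

### B. The Two Sides of a Strongly Correlated Pair

For $a\neq b$, let $W(a,b)$ be the set of all $u$ such that $(u,a,b)$ is a chain. It is disjoint from $W(b,a)$. If it contains $u$, it contains everything between $u$ and $a$. Moreover, if $c\ne a$ is a center of $(a,b,z)$, then

$$W(a,b)\subseteq W(a,c),\qquad W(b,a)\cup\{z\}\subseteq W(c,a). \tag{5}$$

Now let $0<\varepsilon=d(a,b)<\gamma$, and write $A=W(a,b)$ and $B=W(b,a)$.

*The sets $A$ and $B$ are convex.* Let $z$ lie between $u,v\in A$, and let $c$ be a center of $(a,b,z)$. If $c=a$, then $z\in A$. Suppose instead that $\eta=d(a,c)>0$. By (5), $u,v\in W(a,c)$ and $z\in W(c,a)$.

Take a center $z_1$ of $(u,c,z)$ and a center $z_2$ of $(v,c,z_1)$. The chain $(z,z_1,z_2,c)$ shows that $z_2\in W(c,a)$. The chains $(u,z_1,z_2,v)$, $(u,z_1,z_2,c)$ and $(v,z_2,c)$ show that $z_2$ is a center of $(u,v,c)$.

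Let $u'$ be a center of $(u,z_2,a)$. Then $u'\in W(a,c)$, and by (2)

$$d(z_2,u')=\tfrac12\,[\,d(z_2,u)+(d(z_2,c)+\eta)-(d(u,c)-\eta)\,]=\eta .$$

Thus $z_2$ is a center of $(u',v,c)$ with a leg $\eta<\gamma$. But any center of $(u',v,a)$ is also a center of $(u',v,c)$, and it lies in $W(a,c)$, so it differs from $z_2$. This contradicts Part A. The argument for $B$ is symmetric.

*Bridges.* Given $u\in A$ and $v\in B$, take a center $u'$ of $(u,v,a)$ and a center $v'$ of $(u',v,b)$. Then $u'\in A$, $v'\in B$, the sequence $(u,u',v',v)$ is a chain, and

$$d(u',v')=\tfrac12\,[\,d(u',v)+(d(u',a)+\varepsilon)-(d(v,a)-\varepsilon)\,]=\varepsilon . \tag{6}$$

In particular $d(u,v)\ge\varepsilon$. We call a pair in $A\times B$ at distance exactly $\varepsilon$ a *bridge*.

Let $(u,v)$ be a bridge and let $y\in A$. A center of $(y,u,v)$ belongs to $A$ by convexity, so its distance from $v$ is at least $\varepsilon$. It also lies between $u$ and $v$, so it equals $u$. Hence $\rho(y,v)=e^{-\varepsilon}\rho(y,u)$ for every $y\in A$.

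Write $H_A,H_B$ for the closed linear spans of $A,B$ in $L^2$, and $\Pi_A,\Pi_B$ for the orthogonal projections onto them. By the last identity and its mirror image, every bridge $(u,v)$ satisfies

$$\Pi_Av=e^{-\varepsilon}u,\qquad \Pi_Bu=e^{-\varepsilon}v .$$

Let $G$ be the closed span of the $A$-ends of all bridges. For $g\in G$ we obtain $\Pi_A\Pi_Bg=e^{-2\varepsilon}g$, and therefore

$$\|\Pi_Bg\|=e^{-\varepsilon}\|g\|. \tag{7}$$

*All dependence between $A$ and $B$ passes through $G$.* Fix $v\in B$ and $y_1,\dots,y_k\in A$. Put $u_1=y_1$, and let $u_j$ be a center of $(v,u_{j-1},y_j)$. Then $u_k$ belongs to $A$ and lies between $v$ and every $y_j$. By (6), the $A$-end $u$ of some bridge lies between $u_k$ and $v$. Consequently $v-\rho(u,v)u$, which has norm at most 1, is orthogonal to $y_1,\dots,y_k$.

Let $f\in H_A$ be orthogonal to $G$. For any linear combination $f'$ of the $y_j$,

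$$|E(fv)|=\big|E\big[(f-f')(v-\rho(u,v)u)\big]\big|\le\|f-f'\| .$$

Since the $y_j$ were arbitrary, $E(fv)=0$. Thus $\Pi_Bf=0$, and together with (7) this gives

$$|E(fg)|\le e^{-\varepsilon}\|f\|\,\|g\|\qquad\text{for all } f\in H_A,\ g\in H_B. \tag{8}$$

These findings are collected in Theorem 2.

**Theorem 2:** Let $S$ be a closed system with positive correlations.

1. If a triplet has two distinct centers in $S$, then each member of the triplet has squared correlation at most $1/2$ with each center.

2. If $a,b\in S$ and $1/2<\rho(a,b)^2<1$, then $W(a,b)$ and $W(b,a)$ are convex, and the largest canonical correlation between these two sets is $\rho(a,b)$.

**Discussion:**

1. The bound in part 1 is attained. For $0<r^2\le1/2$ the matrix $r^{K_\sigma}$ is positive semidefinite, by (4) and because contrasts within the two groups are eigenvectors with eigenvalue $1-r^2$. Its five variables already form a closed system: $(a_1,a_2,a_3)$ has center $w$, and every other triplet has one member between the other two. We call such a matrix a *two-center matrix*.

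2. Part 2 says that a strongly correlated pair behaves like a link of a tree. Combining many variables on its two sides never produces a larger correlation than that of the pair itself.

## IV. STRUCTURING CLOSABLE DISTRIBUTIONS

### A. Dividing Out the Trees

Let $d$ be closable, with closed system $S$. Suppose that some chain $(x_i,a,b,x_j)$ has $0<d(a,b)<\gamma$. Then $x_i\in W(a,b)$ and $x_j\in W(b,a)$.

If a visible variable $x_k$ lies in neither set, replace $b$ by a center of $(a,b,x_k)$. This center differs from $a$. By (5), neither side loses a member and one side gains $x_k$. After at most $n$ replacements, $\varepsilon=d(a,b)$ is still in $(0,\gamma)$, and the sides $A,B$ divide the visible indices into a nonempty proper subset $C$ and its complement.

The set $A\cup B$ is closed. Indeed, two members of any triplet lie on the same side, and by convexity so does the center.

Now multiply all correlations between $A$ and $B$ by $e^{\varepsilon}$. By (8) the result is still a correlation function. Each equation $\rho(u,v)=\rho(u,w)\rho(w,v)$ in $A\cup B$ is preserved. If $u,v$ lie on the same side, so does $w$, and nothing changes. Otherwise each side of the equation gains one factor $e^\varepsilon$. We conclude that $d-\varepsilon\delta_C$ is closable.

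Consider all nonnegative weights $(\lambda_C)$ for which

$$d'=d-\sum_C\lambda_C\delta_C$$

is closable. They form a nonempty set, which is bounded because $d'\ge0$ and closed by property b of Section II.A. Choose weights maximizing $\sum\lambda_C$, and a closed system for $d'$. By maximality, *every nonzero step of every chain between visible variables in this system has length at least $\gamma$.*

### B. The Remainder

We now work in this system and consider only chains without zero steps. A step is *indivisible* if no third variable lies between its ends. The following Jordan–Hölder argument is the one behind the orbit decomposition of finite modular metrics [Bandelt, 1985; Karzanov, 2000].

Suppose that the chains from $u$ to $v$ have a bounded number of steps. A chain with the most steps then consists of indivisible steps. We claim that all chains of indivisible steps from $u$ to $v$ have the same multiset of step lengths, and we use induction on the bound.

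Let two such chains begin with $(u,a)$ and $(u,b)$, of lengths $\alpha$ and $\beta$. If $a=b$, apply the induction hypothesis to $(a,v)$. Otherwise indivisibility forces the center of $(u,a,b)$ to be $u$, so $d'(a,b)=\alpha+\beta$. By (2), a center $c$ of $(a,b,v)$ has $d'(a,c)=\beta$ and $d'(b,c)=\alpha$.

If $z$ lies between $a$ and $c$ at distance $s$ from $a$, then $d'(u,z)=\alpha+s$ and $d'(b,z)=\alpha+\beta-s$. A center of $(u,b,z)$ is therefore at distance $s$ from $u$, which forces $s\in\{0,\beta\}$. Thus $(a,c)$ is indivisible, and likewise $(b,c)$. Applying the induction hypothesis to $(a,v)$ and $(b,v)$, we see that both multisets consist of $\alpha$, $\beta$ and the multiset of $(c,v)$. This proves the claim.

Let $N_h(u,v)$ count the steps of length $h$ in such a chain. By Part A it is defined for any two members of a chain between visible variables, and there it vanishes for $h<\gamma$. If $w$ is a center of $(x_i,x_j,x_k)$, then

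$$N_h(x_i,x_j)=N_h(x_i,w)+N_h(w,x_j),$$

and similarly for the other two pairs. So on the visible variables $N_h$ is an integer metric in which every triangle has even perimeter. We call such a metric *even*. Since $d'=\sum_h hN_h$, and products of closable matrices are closable, we have proved the following.

**Theorem 3:** A correlation matrix $R$ with positive entries is closable if and only if it is a product of tree matrices and one closable matrix $Q$ of the form

$$Q_{ij}=\prod_{k=1}^m r_k^{\,N_k(i,j)},\qquad 0<r_k\le 1/\sqrt2, \tag{9}$$

where $m\ge0$ and the $N_k$ are even metrics.

### C. Two Complete Characterizations

Every entry of $Q$ is either 1 or at most $1/\sqrt2$, and $Q_{ij}\ge\rho_{ij}$. Thus $Q_{ij}=1$ whenever $\rho_{ij}^2>1/2$. If these pairs connect all the indices, the triangle inequality makes every entry of $Q$ equal to 1.

**Theorem 4:** Let $R$ have positive entries, and suppose that the pairs with $\rho_{ij}^2>1/2$ form a connected graph on $\{1,\dots,n\}$. Then $R$ is closable if and only if it is a product of tree matrices.

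For five variables no assumption of strength is needed. Let $N$ be an even metric on five points that is not in the cut cone. By (3) and Theorem 1b, $K_\sigma+K_\tau$ lies in the cut cone whenever $\sigma\ne\tau$. Absorbing such pairs in the decomposition of Theorem 1b, we find that $N-\alpha K_\sigma$ lies in the cut cone for one $\sigma$ and some $\alpha>0$. Take $\alpha$ minimal.

For $0\le\beta<\alpha$, the metric $N-\beta K_\sigma$ violates a pentagonal inequality, and by (3) this can only be the one belonging to $\sigma$. Letting $\beta$ tend to $\alpha$ gives $\alpha=P_\sigma(N)/2$.

The ten pairs of points split into two five-cycles, and every cycle has even length in an even metric. Hence $P_\sigma(N)$ is even and $\alpha$ is a positive integer. A factor $r^N$ in (9) is therefore a product of tree matrices and the two-center matrix $(r^\alpha)^{K_\sigma}$. Together with Theorem 1a, this gives Theorem 5.

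**Theorem 5:** Let $R$ have positive entries. For $n\le4$, it is closable if and only if it obeys the triangle inequalities. For $n=5$, it is closable if and only if it is a product of tree matrices and two-center matrices.

**Discussion:**

1. The constant in Theorem 4 is sharp. By (3), a two-center matrix is never a product of tree matrices. Yet it is closable, and its pairs with $\rho^2=r^2$ form a connected graph. We may take $r^2=1/2$, or any smaller value if a nonsingular example is wanted.

2. Centers for all visible triplets do not guarantee closure. Take a group of three variables and a group of two, with correlation $0.7$ within the groups and $0.8$ across them. This matrix is positive definite and obeys all triangle inequalities strictly. By Theorem 4, closure would require the pentagonal inequality $0.7^4\ge0.8^6$, which is false.

3. Trees can be recognized from 4-tuples, but closure is harder to test. Since $1/3<\gamma$, Theorems 1c and 4 show that deciding whether $e^{-d}$ is closable is NP-complete for rational metrics $d$ with entries at most $1/3$.

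## V. WEAK CORRELATIONS AND PROJECTIVE PLANES

### A. The Matrices $R_q$

For an integer $q\ge2$, consider the graph with the $2q+5$ vertices

$$o,\quad p_0,p_1,\dots,p_q,\quad s_1,\dots,s_q,\quad L,\ M,\quad \pi .$$

Join $o$ to all the $p_i$ and $s_i$, join $L$ to $p_0,\dots,p_q$, join $M$ to $p_0,s_1,\dots,s_q$, and join $\pi$ to $L$ and $M$. The graph depicts two lines meeting at $p_0$ in a plane $\pi$. Let $D$ be its path metric, and put $R_q=q^{-D/2}$.

To realize $R_q$, assign a finite set $F(u)$ to each vertex. Let $F(o)$ have one element, and obtain the set of each point by adding $q-1$ elements of its own. Let the set of each line be the union of the sets of its points. Let $F(\pi)$ be a set of $q^3$ elements containing all the others. Sums of independent standard normal variables over these sets have correlations

$$\frac{|F(u)\cap F(v)|}{\sqrt{|F(u)|\,|F(v)|}}=q^{-D(u,v)/2}. \tag{10}$$

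Thus $R_q$ is a correlation matrix for every $q$, and it obeys the triangle inequalities.

If a projective plane of order $q$ exists, carry out the same construction with all of its points and lines. Formula (10) still holds, and the resulting matrix contains $R_q$. The enlarged graph is bipartite of diameter 3, and any two vertices in the same class have a common neighbor.

If no member of a triplet lies between the other two, its distances are $(2,2,2)$ or $(2,3,3)$. In the first case the three vertices have a common neighbor: $o$ for three points, the joining line for two points and $\pi$, and dually. In the second case any common neighbor of the pair at distance 2 is a center. So $R_q$ is closable.

The rest of this section proves the converse. Let $S$ be any closed system containing variables with correlation matrix $R_q$.

### B. Sizes, Meets and Joins

For $u,v\in S$ put

$$\tilde u=u/\rho(o,u),\qquad \langle u,v\rangle=E(\tilde u\tilde v)=e^{\,d(o,u)+d(o,v)-d(u,v)},\qquad |u|=\langle u,u\rangle .$$

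We call $|u|$ the *size* of $u$. For visible variables, $\langle u,v\rangle=|F(u)\cap F(v)|$.

Write $u\le v$ if $(o,u,v)$ is a chain, or equivalently if $\langle u,v\rangle=|u|$. This is a partial order along which size increases strictly. The triangle inequality gives

$$\langle u,z\rangle\le\langle v,z\rangle\le\langle u,z\rangle\,|v|/|u|\qquad(u\le v), \tag{11}$$

and in particular

$$\langle u,z\rangle\ge|u|\,|z|/|v|\qquad(u,z\le v). \tag{12}$$

A *meet* of $u,v$ is a center of $(o,u,v)$. It lies below both and has size $\langle u,v\rangle$. If $u,v\le z$, a *join* of $u,v$ in $z$ is a center of $(u,v,z)$. It lies above $u,v$ and below $z$, and has size $|u||v|/\langle u,v\rangle$. Meets and joins need not be unique.

An *atom* is a minimal member of $S\setminus\{o\}$. For an atom $a$, the number $\langle a,u\rangle$ equals $|a|$ if $a\le u$, and 1 otherwise.

Suppose that $c\le a_i\le z$ for $i=1,\dots,k$, and that $\langle a_i,a_j\rangle=|c|$ for $i\ne j$. The variance of $\tilde z-\tilde c-\sum_i(\tilde a_i-\tilde c)$ is then

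$$|z|-|c|-\sum_i(|a_i|-|c|)\ \ge\ 0 . \tag{13}$$

When it vanishes, every $u\in S$ satisfies

$$\langle z,u\rangle-\langle c,u\rangle=\sum_i\big(\langle a_i,u\rangle-\langle c,u\rangle\big). \tag{14}$$

For $t>1$, call $z$ *$t$-full* if there are $(|z|-1)/(t-1)$ atoms of size $t$ below it. In that case (14), with $c=o$, reads

$$\langle z,u\rangle=1+(t-1)\cdot(\text{the number of these atoms below }u). \tag{15}$$

So $z$ has no other atoms below it, and every $u\le z$ is $t$-full. Such a $u$ is reached from $o$ by joining its atoms one at a time, so $|u|$ is a power of $t$.

A $t$-full variable $v$ of size $t^2$ will be called a *line*. It has $t+1$ atoms. If two of them lie below some $u\in S$, a meet of $v$ and $u$ has size greater than $t$ by (15), and hence size $t^2$. Therefore

$$\text{a line with two atoms below } u \text{ is itself below } u. \tag{16}$$

Let $z$ be $t$-full of size $t^k$, with $k\ge3$. Its atoms and lines satisfy the axioms of a projective space:

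a. Every line has $t+1\ge3$ atoms.

b. Two atoms lie on a line, namely their join, and this line is unique by (16).

c. Two distinct lines sharing an atom have a join of size $t^3$. By (16), any line through two of their atoms lies below this join. By (12) and (15), any two lines below the join share an atom.

This space has order $t$ and $(t^k-1)/(t-1)$ points, so its dimension is $k-1$. For $k=3$ it is a plane of order $t$. For $k\ge4$ the number $t$ is a prime power, since by the theorems of Veblen–Young and Wedderburn a finite projective space of dimension at least 3 is defined over a finite field [Dembowski, 1968].

### C. The Variables Below $L$

The hidden variables might subdivide the visible points. We show that this can happen only if $q$ is a prime power. Since $q^2-1=(q+1)(q-1)$, equation (14) gives

$$\langle L,u\rangle-1=\sum_{i=0}^q\big(\langle p_i,u\rangle-1\big), \tag{17}$$

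and similarly for $M$.

*Atoms exist.* Suppose that $a\le b\le p_i$ with $0<d(a,b)<\gamma$. Two other points $p_j,p_k$ belong to $W(a,b)$. The variable $L$ lies between them but belongs to $W(b,a)$, contrary to Theorem 2. Hence descending sequences below $p_i$ are finite, and every $u\le p_i$ other than $o$ lies above an atom.

*Atoms below different points span lines.* Let $a\le p_i$ and $b\le p_j$ be atoms, with $i\ne j$. Let $v\le L$ lie above both and have size $|a||b|$, as their join does. By (11), $\langle v,p_i\rangle=|a|$ and $\langle v,p_j\rangle=|b|$. Then (17) gives

$$\sum_{k\ne i,j}\big(\langle v,p_k\rangle-1\big)=(|a|-1)(|b|-1)>0 . \tag{18}$$

Take any $c\ne o$ below both $v$ and some $p_k$ with $k\ne i,j$. By (18) such a $c$ exists. A join $v'$ of $a,c$ in $v$ has size $|a||c|$, and (11) and (12) give $\langle v',b\rangle=|c|$. Since $b$ is an atom, $|c|=|b|$. By symmetry, $|c|=|a|$.

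It follows that all atoms below $p_0,\dots,p_q$ have one size $t$. It also follows that a meet of $v$ and $p_k$ is either $o$ or an atom. By (18), $v$ lies above $t+1$ atoms, so it is a line.

*The variable $L$ is $t$-full.* Fix $i\ne j$ and an atom $a\le p_j$. Let $u$ be a join of $a,p_i$ in $L$, so that $|u|=tq$. For each of the $q-1$ indices $k\ne i,j$, inequality (12) gives $\langle u,p_k\rangle\ge t$, so some atom $c_k$ lies below both $u$ and $p_k$. A join $v_k$ of $a,c_k$ in $u$ is a line. By (12) again, some atom $b_k$ lies below both $v_k$ and $p_i$.

If $b_k=b_l$, then $v_k=v_l$ by (16). This line has only $t-1$ atoms besides $a$ and $b_k$, and the $c_k$ are distinct. Hence at least $(q-1)/(t-1)$ atoms lie below each $p_i$, and at least $(q^2-1)/(t-1)$ lie below $L$. By (13) equality holds, so $L$ is $t$-full.

Consequently $q=t^m$ and $|L|=t^{2m}$ for some integer $m$. If $m\ge2$, Part B shows that $q$ is a prime power, and a plane of order $q$ exists. The same reasoning applies to $M$. We may therefore assume that all the $p_i$ and $s_i$ are atoms.

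### D. Recovering the Plane

For $k\in\{1,2\}$ and $1\le i\le q$, let $J_i^k$ be a join of $p_i,s_k$ in $\pi$. It has size $q^2$, and (11) gives

$$\langle J_i^k,L\rangle=\langle J_i^k,M\rangle=q .$$

By (17) and its analogue for $M$, the only visible points below $J_i^k$ are $p_i$ and $s_k$. Another use of (11) gives $\langle J_i^k,J_j^k\rangle=q$ for $i\ne j$.

Since $q^3-q=(q+1)(q^2-q)$, the variables $M,J_1^k,\dots,J_q^k$ give equality in (13), with $c=s_k$ and $z=\pi$. By (14), *every atom of size $q$ below $\pi$, other than $s_k$, lies below exactly one of them.*

Let $z_{ij}$ be a meet of $J_i^1$ and $J_j^2$. It differs from $s_1$ and $s_2$. Its size is at least $q$ by (12), and at most $q$ by (11), because $\langle s_1,J_j^2\rangle=1$.

To see that $z_{ij}$ is an atom, take $o\ne c\le z_{ij}$. Then $\langle c,s_1\rangle=1$, so a join $v$ of $c,s_1$ in $J_i^1$ has size $q|c|$. By (11) and (12), $\langle v,p_i\rangle=|c|$. Since $p_i$ is an atom, $|c|=q$ and $c=z_{ij}$.

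The statement in italics now shows that the $q^2$ atoms $z_{ij}$ are distinct and do not lie below $M$. With the points of $M$, we have $q^2+q+1$ atoms of size $q$ below $\pi$. So $\pi$ is $q$-full of size $q^3$, and Part B yields a plane of order $q$. This completes the proof of our last result.

**Theorem 6:** For every integer $q\ge2$, the correlation matrix $R_q$ of $2q+5$ variables is closable if and only if there exists a projective plane of order $q$.

**Discussion:**

1. The matrix $R_q$ is closable for every prime power $q$. It is not closable for $q=6$ [Bruck and Ryser, 1949] or for $q=10$ [Lam et al., 1989]. The classical problem of the plane of order 12 is the question of whether one explicit $29\times29$ matrix is closable.

2. Although $R_q$ is singular, the equivalence also holds for the nonsingular matrix $(1-\eta)R_q+\eta I$, provided $\eta>0$ is small enough in terms of $q$. This matrix is the product of $R_q$ and the matrix of a star, so it is closable when $R_q$ is. When $R_q$ is not closable, neither is any nearby matrix, by property b of Section II.A.

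## VI. CONCLUSIONS

Requiring a center for every triplet retains one property of causal trees and discards the graph. For normal variables connected by squared correlations above $1/2$, this requirement admits exactly the products of trees, however many hidden variables are used. At $1/2$, triplets with two centers become possible, and for five visible variables they supply the only additional factors. We do not give an explicit criterion for six or more variables without the assumption of strong correlations. By Theorem 6, a criterion covering all $n$ would also decide which finite projective planes' orders occur.
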